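# Positivity of the fundamental solution of single-delay equations with the maximal number of real roots: Application to neural control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a scalar linear equation of order $n\ge1$ with one delay and delayed derivatives up to order $m\le n$. Its characteristic quasipolynomial has at most $n+m+1$ real roots, counted with multiplicity. We prove that the fundamental solution is positive at all positive times whenever this bound is attained. The result holds in every order, for neutral and retarded equations, and for every distribution of the real roots. Assigning $n+m+1$ negative roots therefore gives a monotone step response, an exact peak-to-peak gain and a sharp robustness margin. For first-order equations with at least two real roots, we characterize positivity completely. We also obtain a sufficient condition under which a delayed proportional-derivative design stabilizes a Hopfield neuron globally, with the prescribed asymptotic decay rate.

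## 1. Introduction

The starting point of this paper is the neutral equation

$$\frac{d}{dt}\big(y(t)+\alpha y(t-\tau)\big)=-ay(t)-\beta y(t-\tau),\qquad \tau>0, \tag{1.1}$$

with characteristic quasipolynomial $\Delta(s)=s+a+e^{-\tau s}(\alpha s+\beta)$. Tamekue, Boussaada and Trabelsi [16] show that the largest of three coexisting real roots of $\Delta$ is dominant, and they use this to stabilize a Hopfield neuron locally. Their exponential estimates rest on a bound for $|z|$, where $z=\mathcal L^{-1}(1/\Delta)$ is the fundamental solution.

We ask about the *sign* of $z$. An ordinary differential equation whose characteristic roots are all real has a positive impulse response. Does a delay equation with as many real roots as possible behave in the same way, despite its infinitely many non-real roots?

Dominance does not settle this. For $\Delta(s)=s+1+e^{-s}(s/2-1)$, the only root in $\Re s\ge0$ is $0$, because $|s+1|>|s/2-1|$ at every other point of that half-plane. Nevertheless, $z(1^+)=e^{-1}-1/2<0$. Three real roots force $\alpha>0$, so this downward jump of $z$ at time $\tau$ is also present in the designs of [16].

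We study the question in every order, for

$$\Delta(s)=P(s)+Q(s)e^{-\tau s},\qquad \deg P=n\ge1,\quad \deg Q\le m,\quad 0\le m\le n, \tag{1.2}$$

where $P$ and $Q$ are real and $P$ is monic. The equation is neutral when $\deg Q=n$.

Work on real roots of (1.2) has mainly concerned dominance. The property of *coexisting real roots induced dominance* (CRRID) is studied in [2, 5] for retarded equations and in [15, 16] for (1.1). A single root of maximal multiplicity is treated in [6, 12]. Positivity of fundamental solutions belongs to nonoscillation theory [1]. Its model result is the case $n=1$, $m=0$ of our theorem: for $\alpha=0$ and $\beta>0$, the function $z$ is positive exactly when $\Delta$ has a real root. Gil' [8] proves that neutral systems with a positive Green function satisfy a generalized Aizerman conjecture. Closest to our question, Gulgonul [9] examines the time response at the triple root of a first-order neutral equation, in connection with overshoot-free PI control of a pure delay.

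Our main contribution is that $n+m+1$ real roots of (1.2) always force $z>0$. This is stronger than dominance, which appears along the way. The proof removes the real roots one at a time and factors $1/\Delta$ into Laplace transforms of nonnegative measures. Neutral equations of orders one and two require additional energy estimates.

Section 2 collects the prerequisites. Section 3 proves the positivity theorem and its consequences. Section 4 applies them to the neuron model.

## 2. Problem settings and prerequisites

For large $\Re s$, one has $1/\Delta=\sum_{k\ge0}(-Q)^kP^{-k-1}e^{-k\tau s}$. Its inverse Laplace transform $z$ is thus piecewise analytic. We take $z$ right-continuous and zero for $t<0$. The response from rest to an input $f$ is $z*f$.

Rescaling time and translating $s$ do not change the sign of $z$. **In Sections 2 and 3, all proofs take $\tau=1$.** Roots are counted with multiplicity.

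Let $\mathcal E_{n,m}$ be the space of real functions $P+Qe^{-s}$ with $\deg P\le n$ and $\deg Q\le m$, where degree $-1$ denotes the zero polynomial. An element is *monic* if the coefficient of $s^n$ in $P$ is $1$. A nonzero real exponential polynomial $\sum_jp_j(x)e^{\lambda_jx}$ has fewer than $\sum_j(1+\deg p_j)$ real zeros [13, Part V, Problem 75]. In particular, a nonzero element of $\mathcal E_{n,m}$ has at most $n+m+1$ real roots.

Let $n\ge0$ and $m\ge-1$, and let $S=(s_1\ge\dots\ge s_N)$ be a list of $N=n+m+1$ real numbers. By this bound, Hermite interpolation on $S$ is uniquely solvable in $\mathcal E_{n-1,m}$. We obtain the following uniqueness principle.

> **(U)** Exactly one monic element $\Delta_{n,m}[S]$ of $\mathcal E_{n,m}$ vanishes on $S$. Every element of $\mathcal E_{n,m}$ that vanishes on $S$ is a real multiple of it.

Put

$$\Omega_S(s)=\prod_i(s-s_i),\qquad W_{n,m}[S]=\Delta_{n,m}[S]/\Omega_S,$$

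so that $W_{n,-1}[S]=1$. Writing the interpolation conditions as divided differences shows that these functions depend smoothly on $S$. They are remainders of multipoint Padé approximants of the exponential [4], and the algebraic relations we derive from (U) are of the classical Frobenius type. We write $S^i$ for $S$ with $s_i$ deleted, and $S^{ij}$ when two entries are deleted.

**Lemma 2.1.** *Let $n,m\ge0$, and write $\Delta_{n,m}[S]=P+Qe^{-s}$.*

1. *One has $W_{n,m}[S](s)=\int_0^1w(t)e^{-st}dt$, where $w$ is an exponential polynomial with exponents $S$. It is positive on $(0,1)$ and has zeros of orders $m$ at $0$ and $n$ at $1$. In particular, $W_{n,m}[S]>0$ on $\mathbb R$.*
2. *The coefficient of $s^m$ in $Q$ is $(-1)^{n+1}\alpha_{n,m}[S]$ with $\alpha_{n,m}[S]>0$. Moreover, $\alpha_{n,m}[S+c]=e^c\alpha_{n,m}[S]$.*
3. *If $m\le n$, then $\alpha_{n,m}[S]$ increases with each root. If also $n\ge1$ and $P=s^n-ps^{n-1}+\cdots$, then so does $p$.*

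*Proof.* Let $w$ be the inverse transform of $P/\Omega_S+e^{-s}Q/\Omega_S$. For $t>1$ it is the sum of the residues of the entire function $e^{st}W_{n,m}[S]$, so it vanishes. On $(0,1)$,

$$w(t)=\sum\operatorname{Res}\frac{e^{st}P}{\Omega_S}=-\sum\operatorname{Res}\frac{e^{s(t-1)}Q}{\Omega_S}.$$

The first expression is equivalent to $t^m/m!$ at $0$. The second vanishes to order at least $n$ at $1$. This exhausts the $N-1$ possible real zeros and proves item 1.

The bound on real roots forces $\deg Q=m$. Since $\Delta_{n,m}[S]$ has sign $(-1)^N$ near $-\infty$, the sign in item 2 follows. The last formula in item 2 comes from translating $s$.

For item 3, note that $\alpha_{0,0}[s_1]=e^{s_1}$. If $n\ge1$, let $T$ consist of $N-1$ roots and let $x>x'$. By (U),

$$\Delta_{n,m}[T,x]=\Delta_{n,m}[T,x']-c\,\Delta_{n-1,m}[T].$$

Dividing by $\Omega_T$ and evaluating at $x$ gives $c>0$. Comparing coefficients, with the signs of item 2, proves item 3. ∎

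Let $\mathcal P$ be the set of functions that coincide, for large $s$, with the Laplace transform of a nonnegative measure on $[0,\infty)$. It is closed under sums and products, and it contains $e^{-s}$ and every $1/(s-c)$ with $c$ real. By the geometric series,

$$F\in\mathcal P,\quad F(+\infty)<1\quad\Longrightarrow\quad \frac1{1-F}-1\in\mathcal P. \tag{2.1}$$

Let $\mathcal N(c)$ be the convex cone of functions $G$ that are holomorphic in $\Re s>c$, nonnegative on $(c,\infty)$, and satisfy $\Im G(s)\le0$ for $\Im s>0$.

**Lemma 2.2.** *If $G\in\mathcal N(c)$, then $G(s)/(s-c)$ is the transform of $e^{ct}g(t)$, where $0\le g\le2G(c^+)\le\infty$. In particular, it belongs to $\mathcal P$.*

*Proof.* The function $\lambda\mapsto G(c+\sqrt\lambda)$ is holomorphic off $(-\infty,0]$ and nonnegative on $(0,\infty)$. It has nonpositive imaginary part in the upper half-plane. These properties characterize Stieltjes functions [14, Chapter 7], so

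$$G(c+s)=b+\int_{[0,\infty)}\frac{d\eta(\xi)}{s^2+\xi},\qquad b\ge0,\quad\eta\ge0,\quad\int\frac{d\eta(\xi)}{1+\xi}<\infty.$$

Take $g(t)=b+\int\xi^{-1}\big(1-\cos(t\sqrt\xi)\big)\,d\eta(\xi)$, with integrand $t^2/2$ at $\xi=0$. ∎

Building positive kernels from $1-\cos t$ is a classical idea; see [3].

## 3. Main results

**Theorem 3.1 (Positivity induced by real roots).** *If the quasipolynomial (1.2) has $n+m+1$ real roots, counted with multiplicity, then $z(t)>0$ for every $t>0$.*

Section 3.1 establishes a phase inequality. Section 3.2 deduces the theorem when $m<n$ or $n\ge3$, and Section 3.3 treats the two remaining cases. Section 3.4 derives exponential estimates.

### 3.1. Varying the delay with the real roots fixed

The proof of the next lemma is in the spirit of Hille's integral identities [11].

**Lemma 3.2.** *Let $0\le m\le n$ and $\Delta=\Delta_{n,m}[S]$. Let $V\in\mathcal E_{n+1,m}$ be monic and vanish on $S$. For $s=\sigma+i\omega$ with $\omega>0$, put*

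$$J=\Im\big(V(s)\overline{\Delta(s)}\big)-\frac\omega2|\Delta(s)|^2 .$$

1. *If $\sigma\ge s_1$, then $J\ge0$. If moreover $\sigma>s_1$ or $m<n$, then $J>0$, so neither $\Delta$ nor $V$ vanishes at $s$.*
2. *If $m=n$ and $\sigma\le s_N$, then $J\le0$.*

*Consequently, $\Delta/V\in\mathcal N(c)$ whenever $V$ has no real root larger than $c$.*

*Proof.* By (U), $V$ differs from $\Delta_{n+1,m-1}[S]$ by a real multiple of $\Delta$. This does not affect $J$, so we may assume that they are equal. For $0<x\le1$, set

$$u=x^{-n}\Delta_{n,m}[xS](xs),\qquad v=x^{-n-1}\Delta_{n+1,m-1}[xS](xs).$$

These are the corresponding monic quasipolynomials with roots $S$ and delay $x$. The coefficient of $s^me^{-xs}$ in $u$ has modulus $\gamma(x)=x^{m-n}\alpha_{n,m}[xS]$.

The function $\partial_xu+(s-\gamma'/\gamma)u$ vanishes on $S$. Its polynomial part is monic of degree $n+1$, and its delayed part has degree at most $m-1$. The function $\partial_xv$ also vanishes on $S$, and its two degrees are at most $n$ and $m$. Applying (U) with delay $x$ gives

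$$\partial_xu=v-(s-\gamma'/\gamma)u,\qquad \partial_xv=c(x)u,\qquad c(x)\in\mathbb R.$$

Hence $J(x)=\Im(v\bar u)-\frac\omega2|u|^2$ satisfies

$$J'=(\sigma-\gamma'/\gamma)\Big(\frac\omega2|u|^2-J\Big).$$

With $\varphi(x)=e^{\sigma x}/\gamma(x)$, this reads $(\varphi J)'=\frac\omega2\varphi'|u|^2$.

Now $u=x^{m+1}\Omega_S(s)W_{n,m}[xS](xs)$, which is nonzero for small $x$ and is $O(x^{m+1})$. Likewise, $v=O(x^m)$ and $\varphi=O(1)$ as $x\to0$. Therefore

$$\varphi(1)J(1)=\frac\omega2\int_0^1\Big(\sigma-\frac{\gamma'}{\gamma}\Big)\varphi\,|u|^2\,dx. \tag{3.1}$$

By Lemma 2.1, $\gamma(x)=x^{m-n}e^{s_1x}\alpha_{n,m}[x(S-s_1)]$, and the last factor is nonincreasing in $x$. Thus $\gamma'/\gamma\le s_1-(n-m)/x$. When $m=n$, the same argument with $S-s_N$ gives $\gamma'/\gamma\ge s_N$. Items 1 and 2 follow from (3.1), and the last assertion follows from item 1. ∎

### 3.2. Removing the largest real root

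**Proposition 3.3.** *Let $n\ge1$, $0\le m\le n$, $\Delta=\Delta_{n,m}[S]$ and $Z=\Delta_{n,m-1}[S^1]/\Delta$.*

1. *If $m\le n-2$, then $Z-1\in\mathcal P$.*
2. *If $m=n-1$, then $(Z-1)/(s-s_j)\in\mathcal P$ for every $j$.*
3. *If $m=n$, then $\dfrac{Z-1/2}{(s-s_{N-1})(s-s_N)}\in\mathcal P$.*

*Proof.* Suppose first that $m<n$. By (U),

$$\Delta_{n,m-1}[S^1]-\Delta=\lambda\,\Delta_{n-1,m}[S^1],$$

$$(s-s_j)\Delta_{n-1,m}[S^j]-\Delta=c_j\,\Delta_{n-1,m+1}[S].$$

Dividing the first identity by $\Omega_{S^1}$ and evaluating at $s_1$ gives $\lambda>0$. In the second, the coefficients of $s^{m+1}e^{-s}$ give $c_j=\alpha_{n-1,m}[S^j]/\alpha_{n-1,m+1}[S]$. Hence $0<c_1\le c_j$ by Lemma 2.1. With $\Theta=\Delta_{n-1,m+1}[S]/\Delta$, we obtain

$$Z-1=\lambda\,\frac{1+c_1\Theta}{s-s_1}. \tag{3.2}$$

If $m\le n-2$, Lemma 3.2 applies to $\Delta_{n-1,m+1}[S]$ with $V=\Delta$. It gives $\Theta\in\mathcal N(s_1)$, and item 1 follows from Lemma 2.2.

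If $m=n-1$, write

$$\frac{1+c_1\Theta}{s-s_j}=\frac{c_1}{c_j}\,\frac{\Delta_{n-1,n-1}[S^j]}{\Delta}+\Big(1-\frac{c_1}{c_j}\Big)\frac1{s-s_j}.$$

Both terms belong to $\mathcal N(s_1)$, the first by Lemma 3.2. Item 2 follows from (3.2) and Lemma 2.2.

Now let $m=n$. For $i\ne j$, put

$$\rho_{ij}=\frac{\alpha_{n,n}[S]}{\alpha_{n-1,n-1}[S^{ij}]},\qquad G_{ij}=\frac{\Delta_{n-1,n-1}[S^{ij}]}{\Delta},\qquad K_i=\frac{(s-s_i)\Delta_{n,n-1}[S^i]}{\Delta}.$$

By (U),

$$\Delta+\rho_{ij}(s-s_j)\Delta_{n-1,n-1}[S^{ij}]=(1+\rho_{ij})\Delta_{n,n-1}[S^i], \tag{3.3}$$

since the terms in $s^ne^{-s}$ cancel on the left. Set $k=N-1$, $\rho=\rho_{kN}$ and $G=G_{kN}$. We claim that

$$\rho\le1\qquad\text{and}\qquad G\in\mathcal N(s_1). \tag{3.4}$$

The function $\Psi=\Delta_{n,n-1}[S^k]/\Delta_{n-1,n-1}[S^{kN}]$ is holomorphic near the real axis by Lemma 2.1. Identity (3.3) gives

$$1/G=(1+\rho)\Psi-\rho(s-s_N).$$

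This function vanishes at $s_N$ and $s_k$, counted with multiplicity. By Rolle's theorem, $\Psi'(\xi)=\rho/(1+\rho)$ for some $\xi\in[s_N,s_k]$. Since $\xi\le\min S^{kN}$, item 2 of Lemma 3.2 gives $\Im\Psi(\xi+i\omega)\le\omega/2$ for small $\omega>0$. Thus $\Psi'(\xi)\le1/2$, that is, $\rho\le1$. Item 1 of the same lemma now gives $\Im(1/G)>(1-\rho)\omega/2\ge0$ for $\Re s>s_1$ and $\omega=\Im s>0$. This proves (3.4).

Identity (3.3) can also be written as

$$(1+\rho_{ij})K_i=(s-s_i)+\rho_{ij}(s-s_i)(s-s_j)G_{ij}.$$

Exchanging $i$ and $j$ shows that $K_i-K_j=(s_j-s_i)/(1+\rho_{ij})$. Use the displayed identity for $(i,j)=(k,N)$, this difference formula for $(i,j)=(1,k)$, and $Z=K_1/(s-s_1)$. The result is

$$Z=\frac1{1+\rho}+\Big(\frac1{1+\rho}-\frac1{1+\rho_{1k}}\Big)\frac{s_1-s_k}{s-s_1}+\frac{\rho}{1+\rho}(s-s_k)(s-s_N)\frac{G}{s-s_1}.$$

The first term is at least $1/2$. The second belongs to $\mathcal P$, since $\rho_{1k}\ge\rho$ by Lemma 2.1. Finally, $G/(s-s_1)\in\mathcal P$ by (3.4) and Lemma 2.2. This proves item 3. ∎

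**Remark 3.4.** For $n=1$, the inequality $\rho\le1$ reads $\alpha\le e^{\tau s_1}$. Thus (3.4) extends the key estimate [16, Lemma 2.5] to every order.

*Proof of Theorem 3.1 when $m<n$ or $n\ge3$.* For $-1\le j\le m$, let $S_j$ consist of the $n+j+1$ smallest roots. For $j\ge0$, put $Z_j=\Delta_{n,j-1}[S_{j-1}]/\Delta_{n,j}[S_j]$. Then

$$\frac1\Delta=Z_mZ_{m-1}\cdots Z_0\prod_{i=m+2}^{N}\frac1{s-s_i}. \tag{3.5}$$

There are $n$ simple fractions in this product. If $m=n-1$, group the last one with $Z_{n-1}$. If $m=n\ge3$, group the last two with $Z_n$ and the preceding one with $Z_{n-1}$. In every case, Proposition 3.3 gives

$$\frac1\Delta-\frac12\prod_{i=m+2}^N\frac1{s-s_i}\in\mathcal P. \tag{3.6}$$

The inverse transform of the subtracted product is a convolution of exponentials, so it is continuous and positive for $t>0$. By right-continuity, $z(t)>0$ for every $t>0$. ∎

### 3.3. Treating neutral equations of orders one and two

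When $m=n\le2$, formula (3.5) has too few simple fractions for this grouping.

*Proof of Theorem 3.1 when $m=n=1$.* We first reduce to a double largest root. If $s_2<s_1$, let $\lambda=-\min_{[s_2,s_1]}\Delta>0$. Then $\Delta_0=\Delta+\lambda$ has a double root in $(s_2,s_1)$. Since $\Delta(-\infty)=-\infty$, it also has a root below $s_3$. If $1/\Delta_0\in\mathcal P$, then (2.1) gives $1/\Delta-1/\Delta_0\in\mathcal P$. It therefore suffices to treat $\Delta_0$.

After a translation, $s_1=s_2=0\ge s_3$, and

$$\Delta(s)=s(1+\alpha e^{-s})-\zeta(1-e^{-s}),\qquad \zeta=1+\alpha.$$

By Lemma 2.1, $0<\alpha\le\alpha_{1,1}[0,0,0]=1$. For $t\ge0$, the fundamental solution satisfies

$$x(t):=z(t)+\alpha z(t-1)=1+\zeta\int_{t-1}^tz(v)\,dv.$$

Put $f(t)=z(t)-z(t-1)$, and define its moving mean and variance by

$$M(t)=\int_0^1f(t-v)\,dv,\qquad \Sigma(t)=\int_0^1f(t-v)^2dv-M(t)^2.$$

On $[0,1)$, one has $x=z=f=e^{\zeta t}$. Hence

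$$\frac{\Sigma(1)}{M(1)^2}=\frac\zeta2\coth\frac\zeta2-1\le\coth1-1<\frac13.$$

For $t\ge1$, one has $f(t)+\alpha f(t-1)=(1+\alpha)M(t)$. Consequently, at non-integer $t>1$,

$$\Sigma'(t)=-\frac{1-\alpha}{1+\alpha}\big(f(t)-f(t-1)\big)^2\le0.$$

Let $w$ be the kernel of Lemma 2.1, normalized to have integral $1$. Its second derivative is a multiple of $e^{s_3t}$, and it is positive between its zeros $0$ and $1$. It is therefore concave. Favard's inequality [7] states that $\int_0^1w^2\le\frac43\big(\int_0^1w\big)^2$ for nonnegative concave functions. Thus $\int_0^1(w-1)^2\le1/3$, and the Cauchy–Schwarz inequality gives

$$|(w*f)(t)-M(t)|\le\sqrt{\Sigma(t)/3}\le M(1)/3\qquad(t\ge1).$$

The transform of $w*f$ is a positive multiple of $\frac1s\cdot\frac{1-e^{-s}}s\cdot\frac1{s-s_3}$, so $w*f$ is nondecreasing. Applying the last inequality at $t$ and at $1$ yields $M(t)\ge M(1)/3>0$.

It follows that $x(t)-x(t-1)=\zeta M(t)>0$ for $t\ge1$, and in particular $x>0$. Finally,

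$$z(t)=x(t)-\alpha x(t-1)+\alpha^2z(t-2)\qquad(t\ge1),$$

which gives $z>0$ by induction on unit intervals. ∎

For the second order, we strengthen the retarded result.

**Lemma 3.5.** *If $\Delta=\Delta_{2,1}[r_1\ge r_2\ge r_3\ge r_4]$, then $F=(s-r_3)(s-r_4)/\Delta$ belongs to $\mathcal P$.*

*Proof.* **Step 1: reduction.** Let $\lambda=-\min_{[r_2,r_1]}(1/F)\ge0$. The monic function $\big(\Delta+\lambda(s-r_3)(s-r_4)\big)/(1+\lambda)$ has roots $c,c,r_3,r_4$, with $c\in[r_2,r_1]$. If $F_0$ is the corresponding ratio, then $F=F_0/(1+\lambda-\lambda F_0)$ and $F_0(+\infty)=1$. By (2.1), it suffices to treat $F_0$.

We may thus assume that $r_1=r_2=0$. Then

$$\Delta=s^2-ps+B-(qs+B)e^{-s}=s^2\big(1-\hat k(s)\big),\qquad B=p+q,$$

where $\hat k$ is the transform of $k(v)=p-Bv$, restricted to $[0,1]$.

A quadruple root at $r$ has $p=4+2r$ and $q=2e^r$. Lemma 2.1 therefore gives $4+2r_4\le p\le4$ and $0<q\le2$. Since $1-\hat k(0)\ge0$, we also have $p-q\le2$.

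By Rolle's theorem, $\int_0^1vk(v)e^{-\xi v}dv=0$ for some $\xi\in[r_4,r_3]$. As $k(1)=-q<0$, the function $k$ passes from positive to negative at some $v_0\in(0,1)$. Because $\xi\le0$,

$$\frac{p-2q}6=\int_0^1vk(v)\,dv\ge\int_0^1vk(v)e^{-\xi(v-v_0)}dv=0.$$

With $d=-r_3-r_4$, these bounds give

$$0<p\le4,\qquad B\le\frac{3p}2,\qquad p+d\ge2+\frac p2,\qquad \|k\|_2^2=\frac{(p-q)^2+pq}3\le4. \tag{3.7}$$

Let $R$ be the inverse transform of $F-1$. We show that $R\ge0$.

**Step 2: $0<t<1$.** On this interval, the delayed term of $\Delta$ does not contribute. Thus

$$R=(p+d)h'-(B-r_3r_4)h,$$

where $h''-ph'+Bh=0$, $h(0)=0$ and $h'(0)=1$.

Put $b=3p/2-p^2/4\in(0,9/4]$, so that $B-p^2/4\le b$. Sturm comparison, applied to $e^{-pt/2}h$, gives $h>0$ and

$$\frac{h'}h\ge\frac p2+\sqrt b\cot\sqrt b\ge\frac p2+1-\frac{2b}5=1-\frac p{10}+\frac{p^2}{10}.$$

The second inequality holds because $b\mapsto\sqrt b\cot\sqrt b$ is concave, equals $1$ at $0$, and exceeds $1/10$ at $9/4$. Since $r_3r_4\ge0$, (3.7) yields

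$$\frac Rh\ge\Big(2+\frac p2\Big)\Big(1-\frac p{10}+\frac{p^2}{10}\Big)-\frac{3p}2=\frac{(p-2)^2(p+7)+12}{20}>0.$$

**Step 3: $t>1$.** Put

$$E=\Delta_{1,0}[r_3,r_4],\qquad D=\Delta_{1,1}[0,r_3,r_4],\qquad D_2=\Delta_{2,2}[0,0,0,r_3,r_4].$$

Let $H>0$ be the value of $sD/\Delta$ at $0$. By (U),

$$(s-r_3)(s-r_4)-\Delta=c_1E+c_2D,\qquad sE-\Delta=\kappa D,\qquad H\Delta-sD=(H-1)D_2.$$

The leading delayed coefficients show that $c_2>0$, $\kappa>0$ and $H>1$. Dividing the first identity by $(s-r_3)(s-r_4)$ and evaluating at $0$ shows that $c_1>0$. Lemma 3.2 gives $\Im(\Delta/D)(i\omega)\ge\omega/2$ for small $\omega>0$, and letting $\omega\to0$ gives $H\le2$.

With $U=D_2/(s\Delta)$, the three identities become

$$F-1=c_1\frac E\Delta+c_2\frac D\Delta,\qquad \frac E\Delta=\frac{1+\kappa D/\Delta}s,\qquad \frac D\Delta=\frac Hs-(H-1)U. \tag{3.8}$$

Since $D/\Delta\in\mathcal N(0)$, Lemma 2.2 gives $E/\Delta\in\mathcal P$. Let $\psi$ be the inverse transform of $U$. As $H-2(H-1)\ge0$, it remains to prove that $|\psi(t)|\le2$ for $t>1$.

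By Lemmas 2.1 and 3.2, $U$ is holomorphic on the closed right half-plane. It is $O(1/|s|)$ there, so $\psi\in L^2(0,\infty)$. Apply Lemma 3.2 to $D_2$ with $V=s\Delta$. This gives $|U(i\omega)|^2\le-2\,\Im U(i\omega)/\omega$. By the theorems of Plancherel and Cauchy,

$$\|\psi\|_2^2\le-\frac1\pi\int_{\mathbb R}\frac{\Im U(i\omega)}\omega\,d\omega=U(0).$$

By (U), $1-sU=(\Delta-D_2)/\Delta$ is a multiple of $W_{1,2}/W_{2,1}$, both taken with roots $(0,0,r_3,r_4)$. Take the logarithmic derivative at $0$. By Lemma 2.1, $U(0)$ is then the difference of the means of two probability densities on $[0,1]$. Hence $\|\psi\|_2\le1$.

Finally, $(1-\hat k)U=D_2/s^3$ is the transform of a function supported in $[0,1]$, by the residue argument of Lemma 2.1. So $\psi=k*\psi$ for $t>1$, and (3.7) gives $|\psi(t)|\le\|k\|_2\|\psi\|_2\le2$. ∎

*Proof of Theorem 3.1 when $m=n=2$.* With $Z$ as in Proposition 3.3,

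$$\frac1\Delta=\frac{Z}{(s-s_4)(s-s_5)}\cdot F,\qquad F=\frac{(s-s_4)(s-s_5)}{\Delta_{2,1}[S^1]}.$$

Lemma 3.5 and $F(+\infty)=1$ give $F-1\in\mathcal P$. Together with item 3 of Proposition 3.3, this yields (3.6). The proof of Theorem 3.1 is complete. ∎

### 3.4. Exponential estimates

We use Landau's theorem: a finite abscissa of convergence of the Laplace transform of a nonnegative function is a singular point of that transform [17, Chapter II]. Write $\|f\|_\sigma=\sup_{t\ge0}e^{-\sigma t}|f(t)|$.

**Corollary 3.6 (Exact gains).** *Assume that (1.2) has $n+m+1$ real roots, the largest being $s_1$, and let $\sigma>s_1$.*

1. *One has $\|z*f\|_\sigma\le\|f\|_\sigma/\Delta(\sigma)$, and this constant is optimal. If $s_1<0$, the step response increases strictly to $1/\Delta(0)$.*
2. *Let $y$ be locally bounded and satisfy $y=g+z*f$, with $|f|\le\ell|y|$ and $\ell<\Delta(\sigma)$. Then*
$$\|y\|_\sigma\le\frac{\|g\|_\sigma}{1-\ell/\Delta(\sigma)}.$$
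*The threshold is sharp: if $\ell>\Delta(\sigma)$, the feedback $f=\ell y$ creates a real characteristic root larger than $\sigma$.*

*Proof.* By Theorem 3.1 and Landau's theorem, $\int_0^\infty e^{-\sigma t}|z(t)|\,dt=1/\Delta(\sigma)$. This gives item 1, with equality for $f(t)=e^{\sigma t}$. Applying the same bound on finite intervals gives the inequality in item 2. If $\ell>\Delta(\sigma)$, then $\Delta-\ell$ changes sign on $(\sigma,\infty)$. ∎

The passage from positivity to a sharp nonlinear margin is the mechanism of [8]. Theorem 3.1 supplies the positivity it requires.

For (1.1), we can also cover the case of two real roots studied in [16, Section 3.2].

**Corollary 3.7 (First-order equations).** *Assume that (1.1) has at least two real characteristic roots, the largest being $s_1$. If $\alpha\ge-e^{\tau s_1}$, then $z>0$ on $[0,\infty)$. Otherwise, $z$ takes negative values. If there are three real roots and $s_1$ is simple, then*

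$$0<z(t)\le\frac{4}{\Delta'(s_1)}\,e^{s_1t}\qquad(t\ge0). \tag{3.9}$$

*Proof.* If $\alpha>0$, the number of real roots is odd, so it is three and Theorem 3.1 applies.

If $-e^{s_1}\le\alpha\le0$, translate the second root to $0$. Then $\Delta=s(1-F)$, where $F=-\alpha e^{-s}+\xi(1-e^{-s})/s$ for some real $\xi$. The equation $F(s_1)=1$ forces $\xi\ge0$. Thus (2.1) gives $z\ge1$.

If $\alpha<-e^{s_1}$, there are roots whose real parts tend to $\ln|\alpha|>s_1$ [10, Chapter 1, Section 7]. Landau's theorem then excludes $z\ge0$.

For (3.9), translate $s_1$ to $0$, so that $\Delta=s(1+\alpha e^{-s})-\zeta(1-e^{-s})$. Here $0<\alpha\le1$, and $\zeta>0$ because $\Delta(s_2)=0$. Also, $\Delta'(0)=1+\alpha-\zeta>0$. By (3.4), $G=(1-e^{-s})/\Delta$ belongs to $\mathcal N(0)$. The transform of $z(t)+\alpha z(t-1)$ is $(1+\zeta G)/s$. Positivity and Lemma 2.2 give

$$z(t)\le1+\frac{2\zeta}{\Delta'(0)}=\frac{1+\alpha+\zeta}{\Delta'(0)}\le\frac4{\Delta'(0)}.\qquad∎$$

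The bound for $z$ in [16, Section 3.4] has exponent $s_1+\varepsilon$ and a constant depending on $\varepsilon$. Estimate (3.9) has the exact exponent. Its constant is within a factor $4$ of the best one, since $1/\Delta$ has residue $1/\Delta'(s_1)$ at $s_1$. Corollary 3.7 also shows that Theorem 3.1 would be false with $n+m$ real roots in place of $n+m+1$.

## 4. Application to the global stabilization of a Hopfield neuron

With $\nu,\mu>0$, the controlled neuron of [16] is

$$\frac d{dt}\big(y(t)+k_dy(t-\tau)\big)=-\nu y(t)+\mu\tanh y(t)-k_py(t-\tau). \tag{4.1}$$

Its linearization at zero has $\Delta(s)=s+\nu-\mu+e^{-\tau s}(k_ds+k_p)$. The stability results of [16] are local, and the global problem is raised there as future work.

**Proposition 4.1.** *Assume that $\Delta$ has three negative roots, the largest being $s_1$, and that $k_p>2\mu-\nu$. Then the zero solution of (4.1) is globally exponentially stable in $C([-\tau,0])$. Moreover, every solution is $O(e^{(s_1+\varepsilon)t})$ for every $\varepsilon>0$.*

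*Proof.* Solutions are global because the nonlinearity is Lipschitz. Variation of constants gives $y=g+z*f$, where $g$ solves the linearized equation with the same history $y_0$, and

$$f=\mu(\tanh y-y),\qquad |f|\le\mu\min(1,y^2/3)\,|y|.$$

Since $s_1$ is dominant, $\|g\|_\sigma\le C_\sigma\|y_0\|_\infty$ for every $\sigma>s_1$ [10, Chapter 1, Section 7].

The condition on $k_p$ means that $\Delta(0)>\mu$. Choose $\sigma\in(s_1,0)$ with $\Delta(\sigma)>\mu$. Corollary 3.6, with $\ell=\mu$, gives global exponential stability.

Given $\varepsilon>0$, restart the solution at a time after which $\mu y^2/3\le\Delta(s_1+\varepsilon)/2$. Corollary 3.6, with $\sigma=s_1+\varepsilon$, gives the second assertion. ∎

The first design in [16, Section 4.1] has $\nu=2$, $\mu=1$ and $k_p>0$. The second has $\nu=\mu=1$ and $k_p=30\sqrt5-66>1$. Both are therefore globally stabilizing, with $s_1=-5$ and $s_1=-3$ respectively. The third has $k_p\approx2.85<3=2\mu-\nu$. Its linearization has a positive fundamental solution, but Proposition 4.1 does not cover it.

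## 5. Discussion

Assigning the maximal number of real roots controls the whole impulse response: the infinitely many unassigned roots can never make it change sign. The peak-to-peak gain and the robustness margin are then obtained by evaluating $\Delta$ at a real point.

The theorem concerns the response from rest. It does not assert that every positive initial history produces a positive solution. We have not treated equations with several delays, or higher-order equations with only $n+m$ real roots. It also remains to be seen whether (3.9) extends to every order with a constant independent of $n$.
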